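# How many final states are enough? Certifying forecast horizons for coupled energy storage systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning horizon is a forecast horizon if some first decision stays optimal whatever happens after it. Prat et al. test this for one storage system by solving two problems, with the final state of energy at its lowest and at its highest reachable level. They propose the same test for several systems in a network. We show that this extension is incorrect, and we determine what can replace it in dispatch problems with DC power flow, convex piecewise-linear costs and at most one storage system per bus.

For $n$ lossless systems on a radial network, it is necessary and sufficient to compare the $2^n$ corners of the box of reachable final states. No corner can be omitted. Recognizing a forecast horizon is strongly coNP-complete, and under the Strong Exponential Time Hypothesis no algorithm improves the base 2.

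The corner test needs both of its assumptions. With any round-trip efficiency below one, two systems on a three-bus radial network defeat every finite list of final states chosen independently of the costs. On a fixed meshed network with five buses, three lossless systems defeat every such list, and recognition is coNP-complete.

## 1. Introduction

Storage systems are usually scheduled on a rolling horizon. The operator optimizes over a *planning horizon* of $T$ periods, commits to the first $H$ periods, called the *decision horizon*, and repeats. If the committed decisions are optimal for every possible future after period $T$, the planning horizon is a *forecast horizon*. An operator who can recognize one knows that a longer forecast has no value for the current decision.

Forecast horizons have a long history in operations management, surveyed by Chand et al. [2]. Federgruen and Tzur [3] detect them efficiently when the future acts through a single indicator. Cheevaprawatdomrong and Smith [4] compare two extreme futures in production planning. For storage, Cruise et al. [5] obtain horizons from Lagrange multipliers.

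Prat et al. [1] give a particularly simple test. They fix the final state of energy first at its minimum and then at its maximum reachable level, and check whether the two problems can agree at period $H$. Their Sects. 3.6 and 5.2 extend the test to several systems coupled by a network: all final states are set to the minimum together, and then all to the maximum. Ofoe et al. [6] have since studied an alternative criterion for a single system. We know of no work that examines the extension to coupled systems.

The main contribution of this paper is to establish how far that extension can go.

| Storage systems | Network | Final states to compare | Recognizing a forecast horizon |
|---|---|---|---|
| $n$, lossless | radial | the $2^n$ corners, none redundant | $2^n\cdot\mathrm{poly}$ time; strongly coNP-complete; base 2 optimal under SETH |
| two, any efficiency below one | three buses, radial | no finite cost-independent list suffices | not studied here |
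| three, lossless | five buses, meshed, fixed | no finite cost-independent list suffices | coNP-complete |

SETH, the Strong Exponential Time Hypothesis, states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O((2-\varepsilon)^N)$.

The proofs borrow several ideas. The corner test rests on the lexicographic flow property of Minieka [7] and Megiddo [8]. The closest hardness result is that of Disser and Skutella [9], who build on Zadeh [10] to show that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. Like them, we let one parameter run through all subsets of a list of numbers. Their network is designed for the reduction, whereas our meshed grid is fixed and carries only three numbers from one period to the next. We compute with saturating maps, in the spirit of Siegelmann and Sontag [11].

Section 2 introduces the model. Section 3 states the results, Sect. 4 discusses their use, and Sect. 5 concludes. The proofs are in the appendices.

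## 2. Problem set-up and definitions

### 2.1. Model and assumptions

Consider a connected network whose lines have positive reactances and finite positive capacities. Let $Q$ be the polytope of balanced net injections whose DC power flows respect these capacities. The network is *radial* if it is a tree. The storage systems $i\in\mathcal I=\{1,\dots,n\}$ are at distinct buses, with system $i$ at bus $i$. Periods have unit length.

Unless stated otherwise, storage is *lossless*: efficiencies equal one and there is no leakage. The net charge $u_{i,t}$ and the state of energy $s_{i,t}$ satisfy

$$
s_{i,t}=s_{i,t-1}+u_{i,t},\qquad 0\le s_{i,t}\le \overline S_i,\qquad |u_{i,t}|\le \overline P_i,\qquad s_0=S^{\rm init},
\tag{1}
$$

where $\overline S_i,\overline P_i>0$.

A net supply $g$ at bus $b$ in period $t$ costs $c_{b,t}(g)$. The function $c_{b,t}:\mathbb R\to\mathbb R$ is convex and piecewise linear, and represents generation, load, shedding and curtailment. With $u_b=0$ at buses without storage, the cost of period $t$ is

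$$
f_t(u)=\min_{q\in Q}\ \sum_b c_{b,t}(q_b+u_b).
\tag{2}
$$

We minimize $\sum_t f_t(u_t)$ subject to (1). This linear program belongs to the class of [1, Sect. 3.6]. In complexity statements, the data are rational and each cost is given by its affine pieces.

### 2.2. Definition of horizons and tests

Fix $1\le H<T$ and the costs up to period $T$. A *continuation* consists of finitely many further periods with arbitrary costs of the above type. The network and the storage systems do not change, and the last state is free. Equivalently, the horizon is infinite and the costs are eventually zero.

**Definition 1 (Forecast horizon).** $T$ is a forecast horizon if there is a state $x$ such that, for every continuation, some optimal solution has $s_H=x$.

The operator can then commit to any cheapest schedule leading to $x$. As in the test of [1], ties may be broken favorably.

The reachable final states form the box

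$$
\mathcal R=\prod_{i}\big[\max\{0,S_i^{\rm init}-T\overline P_i\},\ \min\{\overline S_i,S_i^{\rm init}+T\overline P_i\}\big].
$$

For $A\subseteq\mathcal I$, the *corner* $y^A$ takes the upper endpoint for $i\in A$ and the lower endpoint otherwise. Let $V(y)$ be the minimum cost over $T$ periods subject to $s_T=y$. Let $V_x(y)$ be the minimum when $s_H=x$ is also imposed, with value $+\infty$ if this is infeasible.

**Definition 2 (Test).** A state $x$ *serves* $y\in\mathcal R$ if $V_x(y)=V(y)$. A set $\mathcal Y\subseteq\mathcal R$ *passes* if a single $x$ serves all its elements.

The test of [1] asks whether $\{y^\emptyset,y^{\mathcal I}\}$ passes. We call it the *two-corner test*. We also use final prices $\lambda\in\mathbb R^n$, and set

$$
\Phi(\lambda)=\min_y\{V(y)-\lambda\cdot y\},\qquad \Phi_x(\lambda)=\min_y\{V_x(y)-\lambda\cdot y\}.
$$

**Lemma 1.** *For lossless storage on any network, the following are equivalent: (i) $x$ has the property in Definition 1; (ii) $\Phi_x=\Phi$; (iii) $x$ serves every $y\in\mathcal R$.*

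Statement (iii) also covers general infinite continuations, if an infinite schedule is called optimal when each initial part is cheapest for its own final state.

## 3. Characterization of forecast horizons

### 3.1. Failure of the two-corner test

Take a star with hub $0$, one storage system at each leaf, and line capacities $F$. Give bus $b$ a net load $d_b$, backup generation at unit price and free curtailment, so that $c_b(g)=(g+d_b)^+$. Write $e_i=d_i+u_i$, and let $[e]_F$ be the projection of $e$ on $[-F,F]$. Then

$$
f(u)=\sum_i(e_i-F)^+ +\Big(d_0+\sum_i[e_i]_F\Big)^+ .
\tag{3}
$$

Indeed, moving the flow to leaf $i$ toward $[e_i]_F$ never increases the cost.

Consider two systems $\alpha,\beta$ with unit energy, power and line limits, both half full, and let $H=1$. In period 1 all loads are zero, so $f_1=(u_\alpha+u_\beta)^+$. In all later periods $d_\alpha=d_\beta=1$ and $d_0=-2$, so $f_t=u_\alpha^++u_\beta^+$. The systems can thus exchange energy in the first period only. For every $T\ge2$,

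$$
V_x(y)=(x_\alpha+x_\beta-1)^++(y_\alpha-x_\alpha)^++(y_\beta-x_\beta)^+ .
\tag{4}
$$

Every $x$ with $x_\alpha+x_\beta=1$ serves both $(0,0)$ and $(1,1)$, so the two-corner test passes. However, only $x=(1,0)$ serves $(1,0)$, and only $x=(0,1)$ serves $(0,1)$. By Lemma 1, no planning horizon is a forecast horizon.

The argument in [1, Sect. 3.6] decomposes the problem into one sub-problem per system. The prices in these sub-problems are multipliers of the coupling constraints, and they depend on the final states of all systems. The single-system test assumes that prices within the planning horizon are fixed, so it does not apply to them.

### 3.2. Condition for lossless systems on radial networks

In this setting, the test is repaired by adding the mixed corners. The proof is in Appendix A.

**Theorem 1.** *For $n$ lossless systems on a radial network, $T$ is a forecast horizon if and only if the set of all $2^n$ corners passes. This can be decided in time $2^n$ times a polynomial in the input size.*

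Convexity alone does not give this result. Two convex functions $V_x\ge V$ can agree at all corners and differ elsewhere, as happens in Sects. 3.4 and 3.5.

### 3.3. A matching lower bound

The exponential cost cannot be avoided by a better choice of corners or, under SETH, by any other method. The proof is in Appendix B.

**Theorem 2.** *Consider $n\ge2$ lossless systems on a star, with $H=1$.*

*(a) For every $A\subseteq\mathcal I$ there is an instance in which the set of all corners other than $y^A$ passes, but $T$ is not a forecast horizon.*

*(b) With $n$ part of the input, recognizing a forecast horizon is strongly coNP-complete. Under SETH, there is no $\varepsilon>0$ for which it can be done in time $(2-\varepsilon)^n$ times a polynomial in the input size.*

*Part (b) holds even if all line and power limits equal one, only the net loads vary over time, and the two-corner test passes.*

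### 3.4. Systems with losses

Now let the round-trip efficiency be $\eta<1$, without leakage. Measure the state in deliverable energy and put $\kappa=1/\eta$. A change $u$ in the state draws $\varphi(u)=\max\{u,\kappa u\}$ from the grid, and $\varphi(u_b)$ replaces $u_b$ in (2). The proof of the next result is in Appendix C.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a three-bus star with two identical storage systems that has the following property, for $H=1$ and $T=3$. For every finite set $\mathcal Y\subset\mathcal R$, there are nondecreasing costs for which $\mathcal Y$ passes but $T$ is not a forecast horizon.*

The costs and continuations in the proof are nondecreasing, so simultaneous charge and discharge is never beneficial. The result therefore holds whether or not the complementarity constraints are relaxed.

### 3.5. Meshed networks

By Theorem 1, a fixed number of lossless systems on a radial network can be handled in polynomial time. Unless P = NP, this ends when the network has cycles. The proof is in Appendix D.

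**Theorem 4.** *Consider two triangles sharing a bus, with six identical lines of capacity 36. Place lossless systems with unit energy and power limits at the shared bus and at one other bus of each triangle. Let $H=1$.*

*(a) Recognizing a forecast horizon, with $T$ and the costs as input, is coNP-complete.*

*(b) For $T=24$ and every finite set $\mathcal Y\subset\mathcal R$, there are costs for which $\mathcal Y$ passes but $T$ is not a forecast horizon.*

*Both parts hold on instances in which every final state has a unique optimal state trajectory and the set of all eight corners passes.*

The reduction uses exponentially large cost slopes, written with polynomially many bits. We do not claim strong hardness in this case.

## 4. Practical use of the results

For lossless systems on any network, a failed two-corner test still proves that the horizon is too short, by Lemma 1. Algorithm 1 of [1] therefore yields a lower bound on the minimum forecast horizon. As Sect. 3.1 shows, that bound can be finite when no forecast horizon exists.

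For a few lossless systems on a radial network, the algorithm becomes exact once its two problems are replaced by the $2^n$ corner problems. Its test for multiple optimal solutions becomes one linear program that searches for a common $s_H$.

With losses or cycles, a fixed finite list of final states is not a certificate in general. Our examples are worst cases, and they allow future costs to differ between buses. They do not show how often the two-corner test errs on market data.

## 5. Conclusion

For coupled lossless systems on a radial network, the exact form of the test of [1] compares $2^n$ corners. Every corner is needed, and the exponential base is optimal under SETH. Arbitrarily small conversion losses, or a fixed network with two cycles, rule out every finite cost-independent list of final states. On that meshed network, recognition is already coNP-complete for three systems.

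We leave open the complexity for two systems on a fixed meshed network. Certificates of approximate optimality are another natural direction.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Assume (i) and fix $\lambda$. Append $L$ periods, with $L\overline P_i\ge\overline S_i$ for all $i$. In these periods let $c_i(g)=\lambda_i g$ at storage buses and $c_b=0$ elsewhere.

Each added period costs $\lambda\cdot u$ plus a constant, and every last state is reachable from every $s_T$. The optimal cost of the continuation is therefore $-\lambda\cdot s_T$ plus a constant. This gives (ii).

Polyhedral convex functions with the same conjugate are equal, so (ii) implies (iii). Finally, assume (iii). In any optimal solution of an extended problem, the first $T$ periods can be replaced by an equally cheap schedule through $x$ with the same $s_T$. This gives (i). ∎

The next property is classical [7, 8], and we include its short proof. We write $z(X)$ for the total flow on a set of arcs $X$.

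**Lemma 2.** *Consider a feasible flow problem with finite arc bounds and fixed supplies at all nodes except a root. Suppose that all arcs incident to the root leave it, and call this set $E$. For any chain $X_1\subset\dots\subset X_k\subseteq E$, one feasible flow maximizes all the quantities $z(X_l)$ simultaneously.*

**Proof.** Take a flow $z$ maximizing $\sum_l z(X_l)$, and suppose that a feasible $z'$ has $z'(X_l)>z(X_l)$. Decompose $z'-z$ into simple cycles whose directions agree with $z'-z$. Each cycle either avoids the root, or raises one arc of $E$ and lowers another by the same amount.

Some cycle raises an arc in $X_l$ and lowers an arc outside $X_l$. Adding it to $z$ preserves feasibility and increases $z(X_l)$. Since the sets are nested, it decreases none of the other quantities. This contradicts the choice of $z$. ∎

**Proof of Theorem 1.** Necessity follows from Lemma 1. Suppose that $x$ serves all corners. We show that $\Phi_x=\Phi$.

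*Flow formulation.* On a tree, DC flows are exactly the flows that satisfy conservation. Create one node for each bus and period, and one for each storage system and period. Join them by arcs carrying the line flows, the charges $u_{i,t}$, and the states $s_{i,t}$ for $t<T$. These arcs have zero cost. The initial states are fixed supplies.

All feasible net supplies lie in some interval $[-G,G]$. Write each as $-G$ plus one variable for each linear segment of its cost on this interval. Represent each such variable by an arc from a root to the bus node, with the slope as its unit cost. By convexity, this representation is exact.

Finally, add an arc $e_i$ from the root to the last node of system $i$. It carries $-s_{i,T}$ at unit cost $\lambda_i$.

Up to a constant, $\Phi(\lambda)$ is now the minimum of $\sum_{e\in E}w_ez_e$, where $E$ is the set of root arcs and $w$ their unit costs. The problem for $\Phi_x(\lambda)$ differs only in the bounds that fix $s_H=x$.

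*Decomposition by price level.* Let $E_\theta=\{e\in E:w_e\le\theta\}$. Then

$$
\sum_{e\in E}w_ez_e=w_{\max}\,z(E)-\int_{w_{\min}}^{w_{\max}}z(E_\theta)\,d\theta ,
$$

and $z(E)$ is fixed by conservation. Let $r(X)$ and $r_x(X)$ be the maxima of $z(X)$ in the two flow problems. They do not depend on $\lambda$, and $r_x\le r$. Applying Lemma 2 to each problem gives

$$
\Phi_x(\lambda)-\Phi(\lambda)=\int_{-\infty}^{\infty}\big(r(E_\theta)-r_x(E_\theta)\big)\,d\theta .
\tag{A.1}
$$

*Use of the corners.* Choose $M$ larger than all absolute cost slopes and than an $\ell_1$-Lipschitz constant of $V$ on $\mathcal R$. Put $\lambda_i^A=M$ for $i\in A$ and $\lambda_i^A=-M$ otherwise. Then $y^A$ minimizes $V(y)-\lambda^A\cdot y$. Since $x$ serves $y^A$, we have $\Phi_x(\lambda^A)=\Phi(\lambda^A)$.

The integrand in (A.1) is a nonnegative, right-continuous step function. It therefore vanishes identically for $\lambda^A$. Let $\Sigma_\theta$ be the set of segment arcs of slope at most $\theta$. We obtain

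$$
r_x(X)=r(X)\quad\text{for all sets }X=\Sigma_\theta\cup\{e_i:i\notin A\},\qquad A\subseteq\mathcal I,\ \ |\theta|<M .
$$

Every possible $\Sigma_\theta$ occurs for some $|\theta|<M$. Hence, for arbitrary $\lambda$, each set $E_\theta$ has this form. By (A.1), $\Phi_x=\Phi$, and Lemma 1 applies.

*Running time.* The states that serve a given corner form a projection of a polytope with a description of polynomial size. This projection has facets of polynomial encoding length and can be separated by linear programming. The intersection over all corners can thus be separated in time $2^n$ times a polynomial. The ellipsoid method decides nonemptiness of such a polyhedron with polynomially many separation calls [12, Ch. 6]. ∎

## Appendix B. Proof of Theorem 2

### B.1. Membership in coNP

This argument applies to lossless storage on any network. With segment variables as above, the scheduling problem is a linear program over a polytope. Let $\mathcal Y_0$ be the set of final states of its vertices. These points have polynomial encoding length.

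An optimal solution for any $y$ is a convex combination of vertices, and $V_x$ is convex. A state that serves $\mathcal Y_0$ therefore serves all of $\mathcal R$.

The states that serve a given $y$ form a convex subset of $\mathbb R^n$. If $T$ is not a forecast horizon, Lemma 1 and Helly's theorem give at most $n+1$ points of $\mathcal Y_0$ that do not pass. Linear programming verifies this certificate in polynomial time.

### B.2. Construction

Let $N=n-2$, and let $\mathcal M$ and $\mathcal N$ be families of subsets of $\{1,\dots,N\}$. Call $A\subseteq\{1,\dots,N\}$ *good* if it meets every set of $\mathcal M$ and contains no set of $\mathcal N$.

Take $T=|\mathcal M|+|\mathcal N|+2$ and a star with unit line and power limits. Systems $1,\dots,N$ have capacity $2T-2$ and initial state $T$. Two further systems $\alpha,\beta$ have capacity 1 and initial state $1/2$. Between the first and last periods, there is one period for each set $J$ of each family. The net loads are as follows.

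| Period | $d_i$ for $i\le N$ | $d_\alpha=d_\beta$ | $d_0$ |
|---|---|---|---|
| first | $2$ | $0$ | $-N$ |
| $J\in\mathcal M$ | $0$ if $i\in J$, else $-2$ | $-1$ | $N$ |
| $J\in\mathcal N$ | $0$ if $i\in J$, else $-2$ | $1$ | $N-2\lvert J\rvert$ |
| last | $-2$ | $1$ | $N-2$ |

Write $u^-=(-u)^+$. By (3), the four types of period cost, in the same order,

$$
\begin{aligned}
&\textstyle\sum_{i\le N}(1+u_i)+(u_\alpha+u_\beta)^+,\\
&\textstyle\big(\sum_{i\in J}(1+u_i)-2+u_\alpha^++u_\beta^+\big)^+,\\
&\textstyle u_\alpha^++u_\beta^++\big(2-\sum_{i\in J}(1-u_i)-u_\alpha^--u_\beta^-\big)^+,\\
&u_\alpha^++u_\beta^+ .
\end{aligned}
$$

Denote a corner by $(A;y_\alpha,y_\beta)$. Here system $i\le N$ ends at $2T-2$ if $i\in A$, and at 0 otherwise. Call a state $x$ *standard* if $x_i=T-1$ for all $i\le N$.

**Step 1: every corner is served by a standard state.** For $i\notin A$, the system must discharge at full rate throughout. In particular, only standard states serve the all-empty corner.

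For $i\in A$, suppose that $s_{i,1}=T-1+\delta$. Replace the trajectory of system $i$ by $s_{i,t}=T-2+t$ for $t\ge1$. This saves $\delta$ in period 1 and raises the later charges by $\delta$ in total. Each $f_t$ is 1-Lipschitz in each coordinate, so the cost does not increase.

From a standard state, the remaining charges are forced: $u_{i,t}=1$ for $i\in A$, and $u_{i,t}=-1$ for the other $i\le N$.

**Step 2: the problem for $\alpha$ and $\beta$.** Substitute these charges and ignore constants. Each period after the first is of one of two types.

- An *open* period costs $p(u_\alpha+u_\beta)$. This occurs with $p=0$ if $J\in\mathcal M$ misses $A$, and with $p=1$ if $J\in\mathcal N$ is contained in $A$.
- Every other period is *closed* and costs $u_\alpha^++u_\beta^+$.

If $A$ is good, all these periods are closed, and the total cost is (4) up to a constant. Among standard states, those with $x_\alpha+x_\beta=1$ serve $(A;0,0)$ and $(A;1,1)$. The corner $(A;1,0)$ requires $(x_\alpha,x_\beta)=(1,0)$, and $(A;0,1)$ requires $(0,1)$.

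If $A$ is not good, consider the first open period, with price $p$. In one period, $\alpha$ and $\beta$ can reach any state. The cost-to-go just before that period is therefore $-p(s_\alpha+s_\beta)$ plus a constant. Closed periods preserve this form, because

$$
\min_{s'\in[0,1]}\{(s'-s)^+-ps'\}=-ps\qquad\text{for }p\in\{0,1\}.
$$

The total cost is $(x_\alpha+x_\beta-1)^+-p(x_\alpha+x_\beta)$ plus a constant. Thus every standard state with $x_\alpha+x_\beta=1$ serves all four corners $(A;y_\alpha,y_\beta)$.

**Step 3: conclusion.** If no set is good, one state serves all corners. If $A$ is good, no state serves the all-empty corner, $(A;1,0)$ and $(A;0,1)$ together. By Theorem 1,

$$
T\text{ is a forecast horizon}\iff\text{no set is good}.
\tag{B.1}
$$

In both cases, the two-corner test passes.

### B.3. Proof of (b)

Set Splitting asks whether some subset of $\{1,\dots,N\}$ meets every member of a given family and contains none of them. It is NP-complete [13]. Cygan et al. [14] prove that, under SETH, for every $\varepsilon>0$ there is a $k$ such that Set Splitting with sets of size at most $k$ cannot be solved in time $O((2-\varepsilon)^N)$.

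Take both $\mathcal M$ and $\mathcal N$ to be the given family. Our instance has $N+2$ systems, and its data are integers or halves of polynomial magnitude. Both claims follow from (B.1) and Sect. B.1.

### B.4. Proof of (a)

Consider first a mixed corner $y^B$, with $\emptyset\ne B\ne\mathcal I$. Label the systems so that $\alpha\in B$ and $\beta\notin B$, and put $A=B\setminus\{\alpha\}$. Let $\mathcal M$ consist of the singletons of $A$, and $\mathcal N$ of the other singletons of $\{1,\dots,N\}$.

Then $A$ is the only good set, so $T$ is not a forecast horizon. The standard state with $(x_\alpha,x_\beta)=(0,1)$ serves every corner except $(A;1,0)=y^B$.

For $y^{\mathcal I}$, take $T=2$ and $n$ initially empty systems with all limits equal to one. A price of $1/2$ at every bus gives $f_1=\frac12\sum_iu_i$. The loads $d_i=0$ and $d_0=1-n$ give $f_2=(\sum_iu_i-n+1)^+$.

The state $x=0$ serves every corner other than $y^{\mathcal I}$, at zero cost, and it is the only state serving $y^\emptyset$. It reaches $y^{\mathcal I}$ at cost 1, whereas charging one system in period 1 costs $1/2$. Hence $T$ is not a forecast horizon.

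The reflection $s\mapsto1-s$, $c(g)\mapsto c(-g)$ gives the instance for $y^\emptyset$. ∎

## Appendix C. Proof of Theorem 3

Take systems $\alpha,\beta$ of capacity 1, with initial states 0 and 1. Their power limits allow them to fill or empty in one period, so $\mathcal R=[0,1]^2$. Both lines have capacity $\kappa$.

Choose $D\in(0,1)$ such that $\Delta(y)=\kappa y_\alpha+y_\beta-1-D$ is nonzero on $\mathcal Y$. Then choose $\varepsilon>0$ such that $\kappa^2\varepsilon<1$ and $\kappa^2\varepsilon<|\Delta(y)|$ for all $y\in\mathcal Y$.

In periods 1 and 3, use the costs behind (3), now with $e_i=d_i+\varphi(u_i)$.

- In period 1, let $d_\alpha=-d_0=\kappa(1-\varepsilon)$ and $d_\beta=0$.
- In period 2, let $c_0=0$, $c_\alpha(g)=g+\kappa$ and $c_\beta(g)=\eta(g+\kappa)^+$. It is optimal for both leaves to import at the line limit.
- In period 3, let $d_\alpha=d_\beta=0$ and $d_0=-D$.

Writing $s_1=(a,b)$, we get

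$$
\begin{aligned}
f_1&=\kappa(a-\varepsilon)^++\big(\kappa\min\{a,\varepsilon\}+b-1\big)^+,\\
f_2&=\varphi(u_\alpha)+u_\beta^+,\\
f_3&=\big(\varphi(u_\alpha)+\varphi(u_\beta)-D\big)^+ .
\end{aligned}
$$

Let $x=(\varepsilon,1-\kappa\varepsilon)$, for which $f_1=0$. We show that $x$ serves each $y\in\mathcal Y$.

*Case $\Delta(y)<0$.* Since $f_2\ge-a$ and $f_3\ge0$, every schedule costs at least

$$
f_1-a\ge-\varepsilon .
\tag{C.1}
$$

From $x$, move to $s_2=(0,1-\kappa\varepsilon)$ and then to $y$. This gives $f_2=-\varepsilon$ and $f_3\le(\Delta(y)+\kappa^2\varepsilon)^+=0$. The lower bound is attained.

*Case $\Delta(y)>0$.* For every schedule ending at $y$,

$$
\begin{aligned}
f_1&\ge\kappa a+b-1,\\
f_2&\ge\kappa(s_{\alpha,2}-a)+s_{\beta,2}-b,\\
f_3&\ge\kappa(y_\alpha-s_{\alpha,2})+y_\beta-s_{\beta,2}-D .
\end{aligned}
$$

The total is at least $\Delta(y)$. From $x$, move to $s_2=(\varepsilon,1)$ and then to $y$. We have $y_\alpha\ge\varepsilon$, because $\kappa y_\alpha\ge\Delta(y)>\kappa^2\varepsilon$. Hence $f_2=\kappa\varepsilon$ and $f_3=\Delta(y)-\kappa\varepsilon$. The lower bound is again attained.

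It remains to find two continuations with no common optimal $s_1$.

First append one period with zero cost. The schedule of the first case, with $y=(0,0)$, shows that the optimal cost is $-\varepsilon$. Equality in (C.1) forces $a=\varepsilon$ and $b\le1-\kappa\varepsilon$. Every optimal solution therefore has $a+b<1$.

Now append instead one period with price 1 at every bus. Its optimal cost is $-s_{\alpha,3}-s_{\beta,3}$. We have $f_1\ge0$ and $f_2\ge u_{\alpha,2}+u_{\beta,2}$. Since $t^+\ge t/\kappa$ and $\varphi(u)\ge\kappa u$, we also have $f_3\ge u_{\alpha,3}+u_{\beta,3}-D/\kappa$. The total cost is thus at least $-a-b-D/\kappa$.

Remaining at $(0,1)$ for two periods, charging $\alpha$ to $D/\kappa$ in period 3 and then selling everything costs $-1-D/\kappa$. Every optimal solution therefore has $a+b\ge1$. Hence $T$ is not a forecast horizon. ∎

## Appendix D. Proof of Theorem 4

Membership in coNP was shown in Sect. B.1. For hardness, we choose costs such that the optimal trajectory, read backward in time, executes a program whose input is the final state.

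### D.1. Costs of a single period

Storage is at buses 1, 2 and 3. For $j=1,2$, triangle $j$ has vertices $(j,3,j+3)$, and we list its coordinates in this order. Let $F=36$.

The triangles share only one bus, so the feasible injections are the sums $q^1+q^2$ of one feasible injection in each triangle. Within a triangle, the flow from $a$ to $b$ is $(q_a-q_b)/3$. Its feasible injections form the hexagon $\sum_aq_a=0$, $|q_a-q_b|\le3F$.

Put $W_t=10^t$ and $\Lambda=10^{T+1}$. In each period, each triangle is assigned one of two modes.

| Mode | Prices $\pi$ | Point $\mu$ | Direction $d$ | Normal $\nu$ |
|---|---|---|---|---|
| I | $(\Lambda,0,\Lambda/2)$ | $\frac{3F}2(-1,1,0)$ | $(1,1,-2)$ | $(1,-1,0)$ |
| II | $(\Lambda,0,2\Lambda)$ | $\frac{3F}2(0,1,-1)$ | $(-2,1,1)$ | $(0,-1,1)$ |

In either mode, every point of the hexagon can be written as $\mu+vd+\tau\nu$ with $\tau\ge0$. The points with $\tau=0$ and $|v|\le F/2$ lie in the hexagon. Moreover, $\pi\cdot d=0$ and $\pi\cdot\nu\ge\Lambda$.

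At most one triangle is *active* in a period. The others are *frozen* and use mode I. Choose a shift $\delta\in[-1,1]^3$, extended by zero at buses 4 and 5, and set

$$
c_{b,t}(g)=\pi_bg+W_t\,\omega_b\,\big|g-(\mu^1+\mu^2)_b+\delta_b\big| .
$$

The weight $\omega_b$ is 3 at storage buses. At bus $j+3$, it is $9/2$ if triangle $j$ is frozen and $1/|d_{j+3}|$ if it is active. Let $\bar d\in\mathbb R^3$ be the active direction restricted to the storage buses, so that $\|\bar d\|_1\le3$.

**Lemma 3.** *With these costs and $u=s_t-s_{t-1}$,*

$$
f_t(u)=\text{const}+\Lambda(u_1+u_2)+W_t\,h_t(s_{t-1}-s_t-\delta).
$$

*Here $h_t(e)=3\|e\|_1$ if both triangles are frozen, and $h_t(e)=\min_v\{3\|e-v\bar d\|_1+|v|\}$ otherwise.*

**Proof.** Relax each hexagon to the half-plane $\tau\ge0$. Setting $\tau$ to zero saves at least $\Lambda\tau$ in the linear terms. It adds at most $9W_t\tau$ to the other terms, so $\tau=0$ is optimal.

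In a frozen triangle, setting $v$ to zero saves $9W_t|v|$ at bus $j+3$ and adds at most $6W_t|v|$ elsewhere. What remains is the stated expression.

Its minimizing $v$ satisfies $|v|\le3\|e\|_1\le18=F/2$. The solution of the relaxation is therefore feasible. ∎

The terms $\Lambda(u_1+u_2)$ telescope over time. They are constant once $s_T$ is fixed, and we drop them.

### D.2. The optimal trajectory

Let $K=[0,1]^3$ and $p=s_t+\delta$. Define a point $s^*$ as follows.

- In a *projection period*, both triangles are frozen, and $s^*$ is the coordinatewise projection of $p$ on $K$.
- In a *sliding period*, one triangle is active. If $p\in K$, let $s^*=p$ and $v^*=0$. Otherwise we assume that $p$ violates only a bound on one coordinate $i$, with $\bar d_i\neq0$. Let $s^*=p+v^*\bar d$, where $v^*$ brings coordinate $i$ to that bound. We also assume that $s^*\in K$.

The program below meets these assumptions.

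**Lemma 4.** *For $t\ge2$, every optimal schedule with a fixed final state has $s_{t-1}=s^*$.*

**Proof.** We first show that, for all $s\in K$,

$$
h_t(s-p)\ge h_t(s^*-p)+\tfrac13\|s-s^*\|_1 .
\tag{D.1}
$$

For a projection period, this follows from $\|s-p\|_1=\|s-s^*\|_1+\|s^*-p\|_1$.

For a sliding period, fix any $v$ and let $\zeta=s-p-v\bar d$. Then $s-s^*=\zeta+(v-v^*)\bar d$. We claim that

$$
|v|-|v^*|\ge|v-v^*|-2\|\zeta\|_1 .
\tag{D.2}
$$

This is clear if $v^*=0$. Otherwise let $\sigma$ be the sign of $v^*$. Since $s^*_i$ is at its bound and $s\in K$, we have $\sigma\bar d_i(s_i-s_i^*)\ge0$. As $|\bar d_i|\ge1$, this gives $\sigma(v^*-v)\le\|\zeta\|_1$. Then (D.2) follows from

$$
|v|-|v^*|\ge\sigma(v-v^*)=|v-v^*|-2\big(\sigma(v^*-v)\big)^+ .
$$

Consequently,

$$
3\|\zeta\|_1+|v|\ \ge\ |v^*|+\|\zeta\|_1+|v-v^*|\ \ge\ |v^*|+\tfrac13\|s-s^*\|_1 .
$$

Minimizing over $v$ and using $h_t(s^*-p)\le|v^*|$ proves (D.1).

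Let $U_t(s)$ be the least value of $\sum_{k\le t}W_kh_k$ over schedules with $s_t=s$. The power limits allow every move within $K$, and $h_t$ is 3-Lipschitz in the $\ell_1$ norm. Hence $U_t$ is $3W_t$-Lipschitz on $K$.

An optimal $s_{t-1}$ minimizes $U_{t-1}(s)+W_th_t(s-p)$ over $K$. Since $W_t/3>3W_{t-1}$, inequality (D.1) makes $s^*$ the unique minimizer. ∎

### D.3. Instructions

Write $s_i=\frac12+\xi r_i$ for a small $\xi>0$, and call $r_1,r_2,r_3$ *registers*. We use two instructions, in which right-hand sides refer to the old values.

- *Spill $r_i$ above $c$ into $r_k$ with gain $\gamma$:* set $r_i\leftarrow\min\{r_i,c\}$ and $r_k\leftarrow r_k+\gamma(r_i-c)^+$.
- *Spill $r_i$ below $c$ into $r_k$ with gain $\gamma$:* set $r_i\leftarrow\max\{r_i,c\}$ and $r_k\leftarrow r_k-\gamma(c-r_i)^+$.

Each takes two periods, listed backward in time. The first is a sliding period that shifts coordinate $i$ so that $r_i=c$ falls on a storage bound. The shift is $\frac12-\xi c$ for "above" and $-\frac12-\xi c$ for "below". The second is a projection period with the opposite shift.

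The gain is $\gamma=-\bar d_k/\bar d_i$. For $j=1,2$, the available gains are:

- $-1$ between $r_j$ and $r_3$, in either direction (mode I);
- $1/2$ from $r_j$ to $r_3$, and $2$ from $r_3$ to $r_j$ (mode II).

Using a projection period instead of the sliding period clips $r_i$ without changing another register. The assumptions of Sect. D.2 hold whenever all registers and thresholds have absolute value at most $1/(4\xi)$.

### D.4. The program

Take an instance of the NP-complete Subset Sum problem [13], with positive integers $a_1,\dots,a_m$ and an integer target $1\le b\le\sum_ja_j$. Put

$$
a_{m+1}=0,\qquad R_{m+1}=1,\qquad R_{j-1}=\tfrac32R_j+a_j\quad(j=m+1,\dots,1).
$$

Choose a *window* $(\ell,\ell+\xi R_0)\subset(0,1)$ with $\xi\le1/(8R_0)$. All registers and thresholds below have absolute value at most $2R_0$, so the instructions are valid.

*Input.* Periods $T$, $T-1$ and $T-2$ are projection periods, with respective shifts

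$$
(-1,-\ell,-1),\qquad(\tfrac12,\,1-\xi R_0,\,\tfrac12),\qquad(0,\,\xi R_0-\tfrac12,\,0).
$$

They turn the final state $y$ into $r_1=r_3=0$ and $r_2=\min\{R_0,(y_2-\ell)^+/\xi\}$. Every input in $[0,R_0]$ occurs for some $y$.

*Loop.* For $j=1,\dots,m+1$, execute:

1. Spill $r_2$ above $R_j$ into $r_3$ with gain $-1$.
2. Spill $r_3$ below $-a_j$ into $r_2$ with gain $2$.
3. Spill $r_3$ below $0$ into $r_1$ with gain $-1$.

Round $j$ starts with $r_2=r\in[0,R_{j-1}]$ and $r_3=0$. It ends with $r_3=0$ and has the following effect.

| Old value $r$ | New $r_2$ | Amount added to $r_1$ |
|---|---|---|
| $[0,R_j]$ | $r$ | $0$ |
| $[R_j,R_j+a_j]$ | $R_j$ | $r-R_j$ |
| $[R_j+a_j,R_{j-1}]$ | $R_j-2(r-R_j-a_j)$ | $a_j$ |

The first and third branches both map onto $[0,R_j]$. Choosing preimages backward shows that, for every subset of $\{1,\dots,m\}$, some input ends with $r_2=1$ and with $r_1$ equal to the sum of that subset.

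Conversely, suppose that a round $j\le m$ adds an amount strictly between $0$ and $a_j$. It then outputs $r_2=R_j$. Round $j+1$ maps $R_j$ to 0, and all later rounds keep $r_2=0$. Hence, if $r_2>0$ after the loop, $r_1$ is a subset sum. The inputs $0$ and $R_0$ both end with $r_2=0$.

*Output.* Execute:

4. Spill $r_1$ above $b$ into $r_3$ with gain $-1$.
5. Spill $r_1$ below $b$ into $r_3$ with gain $1/2$.
6. Spill $r_3$ below $0$ into $r_2$ with gain $2$.
7. Clip $r_2$ from below at $0$.

These instructions end at time $H=1$. Period 1 is a projection period with zero shift, and the initial state is arbitrary. In total, $T=6m+18$.

In terms of the values $r_1$ and $r_2\in[0,1]$ after the loop, the registers at time 1 are

$$
\Big(b,\ \big(r_2-2(r_1-b)^+-(b-r_1)^+\big)^+,\ 0\Big).
$$

If no subset sums to $b$, then either $r_2=0$ or $|r_1-b|\ge1$. The output is $(b,0,0)$ for every final state.

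If some subset sums to $b$, then one final state gives $(b,1,0)$. Every final state with $y_2$ outside the window still gives $(b,0,0)$.

By Lemma 4, the optimal state trajectory is unique for every final state. By Lemma 1, $T$ is a forecast horizon exactly when the Subset Sum instance has no solution. With $\ell=1/2$ and $\xi=1/(8R_0)$, all data have polynomial encoding length. This proves (a).

For (b), take $m=a_1=b=1$, so that $T=24$. Choose the window so that it contains no second coordinate of a point of $\mathcal Y$. Then $\mathcal Y$ passes, although $T$ is not a forecast horizon. In both parts the corners lie outside the window, so they pass as well. ∎
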